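# Heterogeneous Long-term Causal Effect Estimation via Data Combination: The Statistical Cost of the Equi-Confounding Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short-term experiment can correct a confounded long-term observational study if both outcomes carry the same confounding bias. Existing estimators of heterogeneous effects impose this equality on the additive scale. We ask what happens on other scales, when the effect is smooth but the nuisance functions vary freely over $M$ covariate values. We attach a degree $D$ to every analytic link and show that, when it is finite, the minimax rate from $n$ units is the oracle rate for $n\min(1,n/M)^{D-1}$ units. We then classify the links. With unknown propensity scores, $D=4$ exactly for affine and logarithmic links. It is $6$ exactly for the other canonical links of exponential families with quadratic variance, including logit, and it is at least $16$ otherwise. The degree is finite if and only if the inverse link is an algebraic function of its argument, of an exponential, or of an elliptic function. The upper bound is global for the first two classes and local for the other links of finite degree. For probit, no estimator is uniformly consistent once $M\ge n^{1+\epsilon}$, even if it is given every propensity score and both observational regressions.

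## I. Introduction

Experiments often end before the outcome of interest is observed, while observational records follow units for longer but are confounded. One way to combine them is to measure the confounding bias of a short-term outcome and subtract it from the long-term comparison. Ghassami et al. [2] justify this by the Conditional Additive Equi-Confounding Bias (CAECB) assumption.

Under CAECB, Chen et al. [1] construct two-stage estimators of the heterogeneous long-term causal effect (HLCE). Their main estimator is designed to be multiply robust, and to benefit when the effect is simpler than the nuisance functions.

Additivity, however, is a choice. With binary outcomes, one might instead equate the biases as risk ratios, odds ratios or probit shifts. This choice is usually discussed as a matter of identification, and with a fixed number of covariate values it does not affect the rate. We ask: **on which scales does a simple effect remain estimable when the nuisance functions are too complex to estimate?** Our contributions are as follows.

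- We determine the minimax rate in terms of one integer, the degree of the link, and construct a two-stage estimator that attains it.
- We classify all analytic links. When no nuisance function is known, consistency requires $M=o(n^{4/3})$ for identity and log, $M=o(n^{6/5})$ for logit, and $M\le n^{1+o(1)}$ for probit. These thresholds are sharp.
- We show that multiple robustness of the kind studied in [1] is possible only on the additive scale.

## II. Related Work

**Long-term Causal Inference.** Data combination has been studied under latent unconfoundedness [3], equi-confounding [2] and proxy assumptions [4]. Learners for heterogeneous effects appear in [1], [5]. Scale dependence is familiar from difference-in-differences, where nonlinear and odds-ratio versions of the assumption are used [6]–[8]. Those works concern identification and estimation on a chosen scale. We hold the estimand fixed and compare the best possible rates across scales.

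**Minimax Rates.** Rates for conditional effects with Hölder nuisance functions are studied in [9]–[11]. The closest result to ours is that of Zeng et al. [12]. With $M$ unconfounded strata and a homogeneous effect, they obtain mean squared error of order $1/n+M/n^2$. This has the form of our rate with $D=2$, but no link enters their problem. Like theirs, our lower bound uses moment matching [13].

**Eliminating Stratum Effects.** Our estimating equations follow the tradition of Mantel–Haenszel estimators [14] and functional differencing [15]. Chamberlain [16] used linear dependence among outcome probabilities to single out logit in two-period binary panels, and our degree builds on that idea. Davezies et al. [17] found further links for longer panels. Those models have one fixed effect and a slope on the link scale. Here eight nuisance values are free in each stratum, and the target is a difference of means. Our classification also uses Weierstrass's theorem on addition formulas [18] and an argument of Bochner and Martin [19].

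## III. Problem Definition, Assumptions

A unit has covariates $X$, a source $G\in\{E,O\}$ (experimental or observational), a treatment $A\in\{0,1\}$, and short-term and long-term potential outcomes $S(a),Y(a)\in[0,1]$. We observe $(X,G,A,S)$ for $n$ i.i.d. units, together with $Y$ when $G=O$.

Let $\pi^G(x)=\Pr(G=E\mid X=x)$, and let $\pi^E(x),\pi^O(x)$ be the treatment probabilities in the two sources. We abbreviate the regressions $\mu_Y^O,\mu_S^O,\mu_S^E$ of [1] as
$$
\begin{aligned}
y_a(x)&=\mathbb E[Y\mid X=x,A=a,G=O],\\
s_a(x)&=\mathbb E[S\mid X=x,A=a,G=O],\\
e_a(x)&=\mathbb E[S\mid X=x,A=a,G=E].
\end{aligned}
$$
Write $\mu=(y_1,s_1,e_1,y_0,s_0,e_0)$ and $\vartheta=(\pi^G,\pi^E,\pi^O,\mu)$.

**Task:** estimate the HLCE $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ at a given covariate value $x_0$.

A *link* is a real-analytic function $g$ with $g'>0$ on an open interval $I\subseteq(0,1)$. Put $V=1/g'$.

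**Assumption 1 (Consistency and validity).** We have $S=S(A)$ and $Y=Y(A)$. The pair $(S(a),Y(a))$ is independent of $G$ given $X$, and of $A$ given $X$ and $G=E$.

**Assumption 2 (Equi-confounding on the scale $g$).** For all $a$ and $x$,
$$
g(y_a(x))-g(\mathbb E[Y(a)\mid X=x])=g(s_a(x))-g(\mathbb E[S(a)\mid X=x]).
$$

For $g(u)=u$, dividing by $\Pr(A\ne a\mid X=x,G=O)$ shows that Assumption 2 is CAECB.

**Theorem 1 (Identification).** Under Assumptions 1 and 2, $\tau(x)=T(\mu(x))$, where
$$
T(\mu)=\Psi(y_1,s_1,e_1)-\Psi(y_0,s_0,e_0),\qquad
\Psi(y,s,e)=g^{-1}\big(g(y)-g(s)+g(e)\big).
$$

This follows by substituting $\mathbb E[S(a)\mid X]=e_a(X)$ into Assumption 2.

The domain $\Omega\subseteq I^3$ of $\Psi$ is open, and it is connected because it is convex in the coordinates $g(y),g(s),g(e)$. The function $T$ is analytic on $\Omega^2$, and its first partial derivatives never vanish.

Put $\pi_1=\pi^O$ and $\pi_0=1-\pi^O$. Let $\Theta$ be the open set of $\vartheta\in(0,1)^3\times\Omega^2$ such that, for both $a$,
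$$
0<\frac{e_a-\pi_as_a}{1-\pi_a}<1,\qquad
0<\frac{\Psi(y_a,s_a,e_a)-\pi_ay_a}{1-\pi_a}<1. \tag{1}
$$
These ratios are the means of $S(a)$ and $Y(a)$ among observational units with $A\neq a$. A *range* is a compact set $\mathcal K\subset\Theta$ with nonempty interior.

**Assumption 3 (Smooth effect, unrestricted nuisance functions).** The covariate takes values in the grid $\mathcal X=\{1/m,\dots,1\}^d$ of size $M=m^d$, with $\Pr(X=x)$ within a fixed factor of $1/M$. For every $x$, $\vartheta(x)$ lies in a fixed range $\mathcal K$. The effect $\tau$ extends to a function in the $\kappa$-smooth Hölder ball of fixed radius $L\ge1$.

Thus the nuisance functions may jump between neighbouring covariate values, as in [12]. Throughout, $M\ge n^{d/(2\kappa+d)}$, so the grid is at least as fine as the oracle bandwidth.

We consider five settings, according to which functions the statistician is given. The four values of $(G,A)$ are called *cells*. Cell $(O,a)$ carries the coordinates $(y_a,s_a)$, and cell $(E,a)$ carries $e_a$. Cells whose relative probabilities are known form a *block*.

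| Setting | Known functions | Blocks |
|---|---|---|
| 0 | none | the four cells |
| 1 | $\pi^E$ | $(O,1)$; $(O,0)$; both experimental cells |
| 2 | $\pi^E,\pi^O,\pi^G$ | one block |
| 3 | $\pi^E,\pi^O,\pi^G,\mu_S^E$ | one block |
| 4 | $\pi^E,\pi^O,\pi^G,\mu_S^O,\mu_Y^O$ | one block |

Settings 2, 3 and 4 reveal at least the second, third and fourth sets of nuisance functions in [1, Lemma 2].

In each setting, let $\mathcal R(n,M)=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau(x_0)|$, with the supremum over all laws satisfying Assumptions 1–3. Constants never depend on $n$, $M$ or $x_0$.

## IV. Heterogeneous Long-term Effect Estimators

### A. Estimating Polynomials

From $k$ units sharing a covariate value and a block, we can estimate without bias any polynomial of degree $k$ in that block's coordinates. We therefore look for polynomials that vanish on the level sets of $T$.

The *leaf* through $\mu$ is the set of points with the same known coordinates and the same value of $T$. For nonnegative integers $\mathbf k=(k_B)$ indexed by blocks, put $|\mathbf k|=\sum_Bk_B$. Let $\mathcal V_{\mathbf k}$ be the space of polynomials in the unknown coordinates of $\mu$ whose total degree in the coordinates of each block $B$ is at most $k_B$.

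**Definition 1 (Degree).** The vector $\mathbf k$ is *feasible* if, for every $\mu\in\Omega^2$, some nonzero member of $\mathcal V_{\mathbf k}$ vanishes on the leaf near $\mu$. The degree $D$ of the link is the least $|\mathbf k|$ over feasible vectors, or $\infty$ if there is none.

**Definition 2 (Regular range).** A range $\mathcal K$ is *regular* if there are a feasible $\mathbf k$ with $|\mathbf k|=D$, a compact interval $J\subseteq[-1,1]$, and a function $P(\mu,t)$ such that:

- $P$ belongs to $\mathcal V_{\mathbf k}$, with coefficients that are $C^\infty$ functions of $t\in\mathbb R$ and the known coordinates of $\mu$;
- on $\mathcal K$, the value $T(\mu)$ is interior to $J$, $P(\mu,T(\mu))=0$, and $\partial_tP(\mu,t)>0$ for all $t\in J$.

**Lemma 1 (Existence).** (i) Suppose $V(u)=v_0+v_1u+v_2u^2$. Then $\Psi=H/W$, where
$$
H=v_0(y-s+e)+v_1ye+v_2yse,\qquad W=v_0+v_1s+v_2(sy+se-ye).
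$$
Every range is regular, with
$$
P(\mu,t)=tW_1W_0-H_1W_0+H_0W_1. \tag{2}
$$
Subscripts on $H$ and $W$ indicate the treatment arm.

(ii) For any link with $D<\infty$, every range contains a regular range.

Appendix A gives the proof. Up to affine changes, the links in (i) are the canonical links of Morris's six families with quadratic variance [20]. They include identity, log, logit and the negative reciprocal.

### B. Two-stage Estimator

Fix a regular range and a bandwidth $h$. Let $\mathcal X_h=\{x\in\mathcal X:\|x-x_0\|_\infty\le h\}$. Let $\Pi$ consist of the restrictions to $\mathcal X_h$ of polynomials of degree less than $\kappa$. Give it the norm $\|p\|^2=|\mathcal X_h|^{-1}\sum_xp(x)^2$, and let $\rho(x)$ be the vector of an orthonormal basis.

**S1.** Split the sample into $K=\lceil n/M\rceil$ folds with independent Poisson sizes of mean $n/(2K)$. Return $0$ if the sizes sum to more than $n$. For each fold and each $x\in\mathcal X_h$, form one *tuple* from the first $k_B$ units of each block $B$ at $x$, if there are enough units.

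For tuple $i$, located at $x_i$, construct $\hat P_i(t)$ by replacing the unknown factors in each monomial of $P$ by unbiased estimates from distinct units. Each estimate is the relevant outcome times its cell indicator, divided by the known probability of the cell within its block.

**S2.** Among $p\in\Pi$ with values in $J$, choose $\hat p$ to minimize the Euclidean norm of
$$
\hat F(p)=\sum_i\hat P_i(p(x_i))\,\rho(x_i).
$$
Return $\hat p(x_0)$.

For example, with the log link in Setting 0, a tuple has one unit from each cell, and
$$
\hat P(t)=t\,S_{O1}S_{O0}-Y_{O1}S_{E1}S_{O0}+Y_{O0}S_{E0}S_{O1}.
$$
No nuisance function is fitted.

## V. Theoretical Analysis

**Theorem 2 (Minimax Rate).** Suppose $D<\infty$, and put $N=n\min(1,n/M)^{D-1}$. On every regular range,
$$
\mathcal R(n,M)\asymp\min\big\{1,\;N^{-\kappa/(2\kappa+d)}\big\}.
$$
For $N\ge1$, the two-stage estimator with $h=N^{-1/(2\kappa+d)}$ attains this rate. The lower bound holds on every range. It also holds for every link, including those of infinite degree, with any positive integer $D'\le D$ in place of $D$.

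Appendix B gives the proof. If $\tau$ is assumed constant, the same proof with $h=1$, constant polynomials and constant alternatives gives the rate $\min\{1,N^{-1/2}\}$.

It remains to compute $D$. Fix $u_*\in I$ and add a constant to $g$ so that $g(u_*)=0$. We say that $g$ *has an addition theorem* if $\varphi=g^{-1}$ satisfies
$$
R\big(\varphi(z),\varphi(z'),\varphi(z+z')\big)=0
$$
near $(0,0)$ for some nonzero polynomial $R$. Weierstrass's theorem [18] states that a nonconstant analytic germ $\varphi$ has this property if and only if it is an algebraic function of $z$, of $\exp(\lambda z)$ for some $\lambda\in\mathbb C$, or of a Weierstrass elliptic function $\wp(z)$.

**Theorem 3 (Classification of Links).** The degree is given by the following table.

| Link | Setting 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $V$ constant (identity) | 4 | 3 | 1 | 1 | 1 |
| $V$ a polynomial of degree 1 (log) | 4 | 3 | 3 | 2 | 1 |
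| $V$ a polynomial of degree 2 (logit) | 6 | 6 | 5 | 4 | 2 |
| any other link with an addition theorem | $\ge16$ | $\ge12$ | $\ge4$ | $\ge4$ | $\ge4$ |
| no addition theorem | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

The degrees in the fourth row are finite, and $g(u)=u^2$ attains all five bounds. Probit and complementary log-log belong to the last row. A Box–Cox link has finite degree if and only if its exponent is rational.

**Theorem 4 (Links of Infinite Degree).** Suppose $g$ has no addition theorem. In every setting and on every range:

1. There is $c>0$ such that $\mathcal R(n,M)\asymp n^{-\kappa/(2\kappa+d)}$ whenever $M\le cn/\log n$.
2. Along a sequence $M=M_n$, we have $\mathcal R(n,M)\to0$ if and only if $\limsup\log M/\log n\le1$.

Appendices C and D give the proofs. The next two corollaries follow directly from Theorems 2 and 3.

**Corollary 1 (Thresholds).** If $2\le D<\infty$ and the range is regular, the oracle rate $n^{-\kappa/(2\kappa+d)}$ is attainable exactly when $M=O(n)$. Uniform consistency is possible exactly when $M=o(n^{D/(D-1)})$. A link permits uniform consistency at $M\asymp n^{1+\epsilon}$, for some $\epsilon>0$ and some range, if and only if it has an addition theorem.

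**Corollary 2 (Multiple Robustness).** In Settings 2 and 3, $\sup_M\mathcal R(n,M)\to0$ if and only if $g$ is affine. In Setting 4, this holds if and only if $V$ is affine.

So on every nonadditive scale, correct propensity scores cannot compensate for arbitrary outcome regressions, whatever estimator is used. When the observational propensity is unknown, however, the multiplicative scale has exactly the same rate as the additive one. Knowing the experimental randomization improves the exponent for both when $M\gg n$, and leaves it unchanged for logit.

## VI. Conclusion

The scale of equi-confounding determines how much nuisance complexity a smooth long-term effect can withstand. With unknown propensities, additive and multiplicative scales are best, the remaining quadratic-variance links come next, and a gap separates these from all other links.

Three limits should be noted. For the fourth row of Theorem 3, the upper bound is proved only on regular ranges, which may be small. For the last row, we prove consistency but no rate when $n/\log n\lesssim M\le n^{1+o(1)}$. Finally, the results concern discrete covariates with unrestricted nuisance functions, and do not give the rate for nuisance functions in fixed Hölder balls.

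## Appendix A. Proof of Lemma 1

In every setting, at least one of the pairs $(y_1,y_0)$ and $(e_1,e_0)$ is unknown. Write $(u_1,u_0)$ for such a pair. The following lemma holds for any choice of unknown coordinates that includes this pair.

**Lemma 2.** Let $\mathcal V$ be a finite-dimensional space of polynomials in the unknown coordinates. Let $\mathcal V(\mu)$ be the subspace vanishing on the leaf near $\mu$. The set $\{\mu:\mathcal V(\mu)\ne0\}$ is closed in $\Omega^2$, and it is either all of $\Omega^2$ or nowhere dense. In the first case, near each point of a dense open set, there is a nonzero $Q^\mu\in\mathcal V(\mu)$ depending analytically on $\mu$.

*Proof.* Locally, a leaf is the graph of $u_1$ as an analytic function of the other unknown coordinates. Differentiation along this graph is given by the operators $\partial_j-(\partial_jT/\partial_{u_1}T)\partial_{u_1}$. So the Taylor coefficients at $\mu$ of the restriction of $Q$ to the leaf are linear in $Q$ and analytic in $\mu$.

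Thus $\mathcal V(\mu)$ is the kernel of a matrix with finitely many columns and analytic entries. It is nonzero exactly when all minors of order $\dim\mathcal V$ vanish. Connectedness of $\Omega^2$ gives the dichotomy. The rank is maximal on a dense open set, where Cramer's rule gives $Q^\mu$. ∎

**Part (i): the formula.** We have
$$
W=V(s)-v_2(y-s)(e-s),\qquad H=yW+(e-s)V(y).
$$
Expanding around $s$ gives
$$
W^2+V'(y)(e-s)W+v_2(e-s)^2V(y)=V(s)V(e).
$$
It follows that
$$
W^2\,V(H/W)=V(y)V(s)V(e),\qquad W^2\,\partial_e(H/W)=V(y)V(s).
$$
Near $e=s$, both $H/W$ and $\Psi$ therefore solve $\partial_e\psi=V(\psi)/V(e)$ with $\psi=y$ at $e=s$, so they agree.

By analytic continuation, $H=W\Psi$ and $W^2V(\Psi)=V(y)V(s)V(e)>0$ on $\Omega$. Hence $W>0$ there. Now (2) equals $W_1W_0(t-T)$, which satisfies the second condition of Definition 2 with $J=[-1,1]$.

**Part (i): minimality.** Fix $t$ and the known coordinates, and factor over $\mathbb C$.

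First, $H$ and $W$ are coprime. In Setting 4 they are affine in $e$ with a nonconstant ratio. In the other settings, a common irreducible factor divides $(e-s)V(y)$, so it is $e-s$ or $y-\zeta$ for some $\zeta$. Neither divides $W$, because $W=V(e)$ whenever $s=e$.

Next put $\tilde H_0=tW_0+H_0$, so that $P=W_1\tilde H_0-H_1W_0$. Write $H_1=H'u_1+H''$ and $W_1=W'u_1+W''$. The determinant $\Delta=H'W''-H''W'$ is nonzero because $\Psi$ depends on $u_1$.

An irreducible factor of $P$ that is free of $u_1$ divides both coefficients of $P$ in $u_1$. It then divides $\Delta W_0$ and $\Delta\tilde H_0$, and hence $\Delta$. So it involves only arm 1. Since $W_0$ and $\tilde H_0$ are linearly independent, it divides both $W_1$ and $H_1$, which is impossible.

Thus $P$ is primitive of degree one in $u_1$. The other unknown coordinates are free on the leaf, so by Gauss's lemma $P$ divides every polynomial that vanishes on an open piece of the leaf. Taking generic values of $t$ and the known coordinates gives
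$$
D=\sum_B\deg_BP. \tag{3}
$$

**Part (ii).** Fix a feasible $\mathbf k$ with $|\mathbf k|=D$. Let $\mathcal V^l\subseteq\mathcal V_{\mathbf k}$ be the polynomials of total degree at most $l$. Take the least $l$ such that $\mathcal V^l(\mu)\ne0$ everywhere. Then $l\ge1$.

By Lemma 2, the range has an interior point, with regression coordinates $\mu^*$, such that $\mathcal V^{l-1}(\mu^*)=0$ and a nonzero analytic family $Q^\mu\in\mathcal V^l(\mu)$ exists nearby.

Define a point $\sigma(\mu,t)$ as follows. Its known coordinates are those of $\mu$, its unknown coordinates other than $u_1$ are those of $\mu^*$, and $u_1$ is chosen so that $T=t$. Set
$$
P(\mu,t)=Q^{\sigma(\mu,t)}(\mu).
$$
For $\mu$ near $\mu^*$, the points $\mu$ and $\sigma(\mu,T(\mu))$ lie on one connected analytic piece of a leaf. Hence $P(\mu,T(\mu))=0$. Differentiating gives $\partial_jP+\partial_tP\,\partial_jT=0$ at $(\mu,T(\mu))$ for each unknown coordinate $j$.

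Suppose $\partial_tP(\mu,T(\mu))$ vanished identically near $\mu^*$. Then every first derivative of $Q^{\mu^*}$ would lie in $\mathcal V^{l-1}(\mu^*)=0$. So $Q^{\mu^*}$ would be a nonzero constant vanishing on a leaf, a contradiction.

Thus $\partial_tP(\mu,T(\mu))\ne0$ at some nearby point. Take a small interval $J$ around its value of $T$, and a sufficiently small range around the point. Change the sign of $P$ if necessary, and extend its coefficients by a smooth cutoff. ∎

## Appendix B. Proof of Theorem 2

Put $h=\min\{1,N^{-1/(2\kappa+d)}\}$. Since $N\le n$, we have $mh\ge1$ and $|\mathcal X_h|\asymp Mh^d$.

**Upper bound.** The loss is bounded, so we may assume that $N$ is large. The fold sizes sum to more than $n$ with probability at most $\exp(-cn)$, so we may treat the supply of units as unlimited.

We use $\max|p|\le C\|p\|$ on $\Pi$. In one dimension this follows from Riemann sums for long arithmetic progressions, and is immediate for those of bounded length. It then tensorizes. In particular, $\rho$ is uniformly bounded.

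The counts indexed by fold, covariate value and block are independent Poisson variables with means of order $\min(1,n/M)$. So the expected number of tuples at $x$ is
$$
\omega_x\asymp K\min(1,n/M)^D\asymp N/M.
$$
By unbiasedness,
$$
F(p):=\mathbb E\hat F(p)=\sum_{x\in\mathcal X_h}\omega_xP(\mu(x),p(x))\rho(x).
$$
Let $p,p'$ take values in $J$. Take the inner product of $F(p)-F(p')$ with the coefficient vector of $p-p'$. Since $\partial_tP$ is bounded below, we obtain
$$
\|F(p)-F(p')\|\ge cNh^d\|p-p'\|. \tag{4}
$$
The Taylor polynomial $p^*$ of $\tau$ at $x_0$ is within $Ch^\kappa$ of $\tau$ on $\mathcal X_h$. It therefore takes values in $J$, and $\|F(p^*)\|\le CNh^{d+\kappa}$.

Let $Z$ be the supremum of $\|\hat F-F\|$ over the unit ball of $\Pi$, which contains every candidate $p$. Each derivative of $\hat F$ in the coefficients of $p$ is a sum of independent bounded terms, one for each fold and covariate value. A term is zero unless it has a tuple. So each derivative of order at most $\dim\Pi$ has variance $O(Nh^d)$. Sobolev's inequality on the ball gives $\mathbb EZ^2\le CNh^d$.

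By the definition of $\hat p$, we have $\|F(\hat p)\|\le\|F(p^*)\|+2Z$. Together with (4), this yields
$$
\mathbb E|\hat p(x_0)-\tau(x_0)|\le C\,\mathbb E\|\hat p-p^*\|\le C\big(h^\kappa+(Nh^d)^{-1/2}\big),
$$
which is the claimed rate.

**Lower bound.** Fix a positive integer $D'\le D$, and define $N$ and $h$ using $D'$. By Lemma 2, there is an interior point $\vartheta^*$ of $\mathcal K$ such that $\mathcal V_{\mathbf k}(\mu^*)=0$ whenever $|\mathbf k|=D'-1$. Put $t_0=T(\mu^*)$.

*Step 1: a causal submodel.* Let $X$ be uniform and the outcomes binary. Hold all known functions at their values in $\vartheta^*$. For $\vartheta$ near $\vartheta^*$, specify the law in cell $(O,a)$ by its means and by
$$
\Pr(S=Y=1)=s_a^*y_a+y_a^*s_a-s_a^*y_a^*.
$$
Its four probabilities are positive and affine in $(y_a,s_a)$.

For observational units with $A\ne a$, draw $S(a)$ and $Y(a)$ as independent Bernoulli variables with the means in (1). Give experimental units the resulting joint law of the four potential outcomes given $X$, and draw their treatment independently. Assumptions 1 and 2 then hold, with nuisance values $\vartheta$.

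*Step 2: matching small samples.* Let $q=(q_B)$ be the vector of block probabilities. It varies over a relatively open subset of the simplex. Put
$$
\mathcal E=\operatorname{span}\Big\{Q\prod_Bq_B^{k_B}:\ |\mathbf k|=D'-1,\ Q\in\mathcal V_{\mathbf k}\Big\}.
$$
For $D'-1$ units sharing a covariate value, the probability of any sequence of observations belongs to $\mathcal E$. By summation, the same holds for shorter sequences and for the constant $1$.

Let $\mathcal L$ be the set of $(q,\mu)$ near $\vartheta^*$ with $\mu$ on the leaf through $\mu^*$. No nonzero member of $\mathcal E$ vanishes on $\mathcal L$. Indeed, homogeneous monomials in $q$ of a given degree are linearly independent on open subsets of the simplex. So each coefficient $Q$ would vanish on the leaf, and would be zero by the choice of $\vartheta^*$.

Hence there are points $\vartheta_1,\dots,\vartheta_l\in\mathcal L$ whose evaluation functionals form a basis of the dual of $\mathcal E$. Move the coordinate $u_1$ of each point to obtain analytic curves $\vartheta_j(t)$ on which $T=t$. For $t$ near $t_0$, the equations
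$$
\sum_jw_j(t)f(\vartheta_j(t))=\frac1l\sum_jf(\vartheta_j)\qquad(f\in\mathcal E)
$$
have a unique analytic solution, with $w_j(t_0)=1/l$. The weights are positive and sum to one, so they define a prior $\Lambda_t$ supported on $\{T=t\}$.

Let $\mathbb Q_{t,r}$ be the law of $r$ units sharing one draw from $\Lambda_t$. By construction, $\mathbb Q_{t,r}=\mathbb Q_{t_0,r}$ for $r<D'$. For larger $r$, revealing the index $j$ can only increase the divergence. All weights and outcome probabilities are positive and Lipschitz in $t$, so
$$
\mathrm{KL}(\mathbb Q_{t,r}\,\|\,\mathbb Q_{t_0,r})\le C(t-t_0)^2\,r\,\mathbf 1\{r\ge D'\}. \tag{5}
$$

*Step 3: testing.* Let $b$ be a smooth function supported in $[-1,1]^d$ with $b(0)=1$. For small fixed $\epsilon$, both
$$
\tau_0(x)=t_0,\qquad \tau_1(x)=t_0+\epsilon h^\kappa b((x-x_0)/h)
$$
lie in the Hölder ball. Under hypothesis $i$, draw $\vartheta(x)\sim\Lambda_{\tau_i(x)}$ independently over $x$. Every resulting law satisfies Assumptions 1–3.

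Let $n_x$ be the number of units at $x$. Its first and $D'$-th factorial moments give
$$
\mathbb E\big[n_x\mathbf 1\{n_x\ge D'\}\big]\le\min\{n/M,(n/M)^{D'}\}=N/M.
$$
Conditioning on the covariates and summing (5) bounds the divergence between the two mixtures by $C\epsilon^2h^{2\kappa+d}N\le C\epsilon^2$. The targets differ by $\epsilon h^\kappa$. For small $\epsilon$, Pinsker's inequality and Le Cam's method give $\mathcal R(n,M)\gtrsim h^\kappa$. ∎

## Appendix C. Proof of Theorem 3

**Step 1: the first three rows.** We apply (3).

If $v_2=0$, then $W=V(s)$. So $P$ has degree one in each of $(y_1,s_1)$, $(y_0,s_0)$, $e_1$, $e_0$ and $(e_1,e_0)$. If also $v_1=0$, then $P$ is affine. Otherwise it contains $y_1e_1s_0$, so it has total degree three, and degree two in the observational coordinates.

If $v_2\ne0$, then $P$ is affine in each coordinate and has total degree at most five in $\mu$. It contains $ty_1s_1y_0s_0$, $ty_1e_1y_0e_0$ and $y_1s_1e_1y_0s_0$. This gives the third row.

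**Step 2: reduction to two coordinates.** Put $f_c(u)=g^{-1}(g(u)+c)$. When all coordinates except $(u_1,u_0)$ are fixed, a leaf becomes a curve
$$
f_{c_1}(u_1)-f_{c_0}(u_0)=t. \tag{6}
$$
All sufficiently small $c_1,c_0,t$ occur, with $u_1,u_0$ near $u_*$.

Suppose $\mathbf k$ is feasible. Then near each of its points, every such curve is annihilated by a nonzero polynomial whose degree in $u_a$ is at most $k_B$, where $B$ is the block of $u_a$.

To see this, take a nonzero $Q\in\mathcal V_{\mathbf k}(\mu)$. The other unknown coordinates vary freely along the leaf. So there are leaf points arbitrarily close to $\mu$ at which fixing those coordinates leaves a nonzero polynomial in $(u_1,u_0)$. The claim holds at these points. It holds at $\mu$ by the closedness in Lemma 2, applied with only $(u_1,u_0)$ unknown.

**Step 3: finiteness.** The link has an addition theorem exactly when
$$
\Gamma(u,v)=g^{-1}(g(u)+g(v))
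$$
is algebraic near $(u_*,u_*)$.

Suppose $\Gamma$ is algebraic. Then so is $\Psi$, which is defined implicitly by $\Gamma(\Psi,s)=\Gamma(y,e)$. Hence $R(\mu,T(\mu))=0$ for some nonzero polynomial $R$, first locally and then on $\Omega^2$. For generic values of $T$ and the known coordinates, $R$ specializes to a nonzero polynomial vanishing on the leaf. Lemma 2 gives $D<\infty$.

Conversely, suppose $D<\infty$. Apply Step 2 with $c_0=0$ and $c_1=g(v)$. For each $v$ in a small interval around $u_*$, the functions
$$
u\mapsto u^i\Gamma(u,v)^j,\qquad 0\le i,j\le D,
$$
are linearly dependent on that interval. In particular, $\Gamma(\cdot,v)$ is algebraic.

We now use the determinant argument for separately algebraic functions [19]. Take a minimal subfamily $\chi_1,\dots,\chi_l$ that is dependent for every $v$. Then $\det[\chi_i(z_j,v)]_{i,j\le l}$ vanishes identically. By minimality, we can fix $z_1,\dots,z_{l-1}$ so that the leading minor of order $l-1$ is not identically zero in $v$. Expanding along the column $z_l=u$ gives
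$$
\sum_i\alpha_i(v)\chi_i(u,v)=0,\qquad \alpha_l\not\equiv0.
$$
Each $\alpha_i$ is a polynomial in the functions $\Gamma(z_j,v)=\Gamma(v,z_j)$, so it is algebraic in $v$. Thus $\Gamma$ is a root of a nonzero polynomial over an algebraic extension of $\mathbb R(u,v)$, and is algebraic.

**Step 4: the gap.** Suppose $D<\infty$ and $V$ is not a polynomial of degree at most two.

There are arbitrarily small $c$ for which $f_c$ is not rational. Otherwise, since $f_c$ is the $j$-fold iterate of $f_{c/j}$, its degree would be a $j$-th power for every $j$. Each $f_c$ would then be a Möbius map and would satisfy $2f_c'f_c'''=3(f_c'')^2$. At $c=0$ we have $f_c(u)=u$ and $\partial_cf_c=V$, so differentiating in $c$ would give $V'''=0$.

Fix such a $c$. By Step 3, $\phi=f_c$ is algebraic, of some degree $r\ge2$ over $\mathbb C(u)$. With $c_0=c$ and $c_1=-c$, the curve (6) is parametrized by
$$
u_0=\phi^{-1}(\theta),\qquad u_1=\phi(\theta+t).
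$$
We show that $u_1$ has degree $r^2$ over $\mathbb C(u_0)$ for all but finitely many small $t$.

For all but finitely many $t$, these two algebraic functions of $\theta$ have no common finite branch point. The intersection of their Galois closures over $\mathbb C(\theta)$ is then unramified over the simply connected plane, so it equals $\mathbb C(\theta)$. The closures are therefore linearly disjoint, and
$$
[\mathbb C(u_0,\theta,u_1):\mathbb C(u_0)]
=[\mathbb C(\theta,u_1):\mathbb C(\theta)]\,[\mathbb C(u_0,\theta):\mathbb C(u_0)]=r^2.
$$

It remains to show that $\theta\in\mathbb C(u_0,u_1)$. If not, $\theta$ has a conjugate $\theta'\ne\theta$ over that field. Let $\mathcal C\subset\mathbb C^2$ be the irreducible curve with generic point $(\theta,\theta'-\theta)$.

Since $\theta'$ is a conjugate of $\phi(u_0)$ over $\mathbb C(u_0)$, the curve $\mathcal C$ belongs to a finite list that depends only on $\phi$. Since $\theta'+t$ is a conjugate of $\phi^{-1}(u_1)$ over $\mathbb C(u_1)$, the same is true of $\mathcal C+(t,0)$.

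If this happened for infinitely many $t$, one such curve would be invariant under a nonzero horizontal translation. It would be a horizontal line, so $\theta'-\theta$ would be a nonzero constant. This is impossible, because conjugates have equal traces.

Step 2 now gives $k_B\ge r^2\ge4$ for the block of $u_1$, and by symmetry for the block of $u_0$. Every block contains an unknown coordinate $y_a$ or $e_a$. So $D$ is at least four times the number of blocks, which is the fourth row.

**Step 5: examples.** For $g(u)=u^2$, put $\Sigma_a=y_a^2-s_a^2+e_a^2$. The quartic
$$
(\Sigma_1-\Sigma_0-t^2)^2-4t^2\Sigma_0
$$
vanishes on $\{T=t\}$, so all five bounds are attained.

If $\Gamma$ is algebraic, then so is $V(u)=V(u_*)\,\partial_v\Gamma(u,u_*)$. This excludes complementary log-log, where $V=-(1-u)\log(1-u)$. It also excludes Box–Cox links with irrational exponent $\lambda$, where $V=u^{1-\lambda}$. For rational $\lambda$, the inverse link is algebraic or exponential.

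For probit, $V=(2\pi)^{-1/2}\exp(-g^2/2)$ and $V'=-g$. If $V$ were algebraic, then $z$ and $\exp(-z^2/2)$ would be algebraically dependent, which is false. ∎

## Appendix D. Proof of Theorem 4

The lower bound in part 1 is Theorem 2 with $D'=1$. If $M\ge n^{1+\epsilon}$ along a subsequence, take $D'\ge1+1/\epsilon$. Then $N\le1$, so the risk stays bounded away from zero. It suffices to prove the upper bounds in Setting 0.

**Consistency.** Suppose $M\le n^{1+o(1)}$. Fix $\epsilon,h>0$, and choose a nonconstant polynomial $Q$ within $\epsilon$ of $T$ on $\mathcal K$. Form tuples as in S1 with $k_B=\deg_BQ$. Their number is a sum of independent indicators, with mean of order $h^dn\min(1,n/M)^{|\mathbf k|-1}\to\infty$.

Given the tuples' locations, their estimates of $Q(\mu(x_i))$ are independent, bounded and unbiased. Their average, taken as $0$ if there are none, has risk at most $\epsilon+Ch^{\min(\kappa,1)}+o(1)$. Now let $\epsilon,h\to0$.

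**Oracle rate.** By analyticity, there is $C_0$ such that $\|T^{(j)}\|\le j!\,C_0^{j+1}$ for all $j$, on a fixed neighbourhood of the regression values in $\mathcal K$. Fix $\epsilon\le1/(4C_0)$ smaller than the radius of that neighbourhood.

Take an integer $\nu\asymp n/M$ such that each cell at each $x$ has expected count at least $4\nu$. By choosing $c$ small, we make $\nu/\log n$ as large as we need. Chernoff's and Hoeffding's inequalities then show that, outside an event of probability $O(1/n)$:

- every cell at every $x$ has at least $2\nu$ units;
- the sample means $\tilde\mu(x)$ from the first $\nu$ units of each cell satisfy $\delta_x:=\|\tilde\mu(x)-\mu(x)\|\le\epsilon$ for all $x$.

Given sufficient counts, $\mathbb E\delta_x^2\le2/\nu$.

Put $r=\lceil\log_2n\rceil$. For each $j\le r$, divide the next $\nu$ units of each cell into $j$ disjoint batches of size $\lfloor\nu/j\rfloor$. Let $\xi_{j1},\dots,\xi_{jj}$ be the resulting mean vectors minus $\tilde\mu(x)$. Define
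$$
Z_x=T(\tilde\mu(x))+\sum_{j=1}^r\frac1{j!}T^{(j)}(\tilde\mu(x))[\xi_{j1},\dots,\xi_{jj}].
$$

Condition on all the $(X,G,A)$ and on $\tilde\mu$, within the good event. The $Z_x$ are then independent. The mean of $Z_x$ is the Taylor polynomial of $T$ of order $r$ about $\tilde\mu(x)$, evaluated at $\mu(x)$. So its bias is at most $C_04^{-r-1}=O(1/n)$.

Also, $\mathbb E\|\xi_{ji}\|^2\le\delta_x^2+3j/\nu\le4\epsilon^2$. By independence of the batches, the $j$-th term has $L_2$ norm at most
$$
C_0^2\,2^{1-j}(\delta_x^2+3j/\nu)^{1/2}.
$$
Hence $\operatorname{Var}Z_x\le C(\delta_x^2+1/\nu)$.

Finally, use the least-squares estimate
$$
|\mathcal X_h|^{-1}\sum_{x\in\mathcal X_h}\rho(x_0)^\top\rho(x)Z_x,
$$
clipped to $[-1,1]$ and set to $0$ when undefined. Its weights are $O(1/|\mathcal X_h|)$ and reproduce $\Pi$. Its risk is therefore at most
$$
C\big(h^\kappa+(Mh^d\nu)^{-1/2}+1/n\big).
$$
Since $M\nu\asymp n$, the choice $h=n^{-1/(2\kappa+d)}$ gives the oracle rate. ∎
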